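\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{\textbf{Differential Flatness by Two Pure Prolongations: a Stable Factorization of Analytic Lie-B\"acklund Isomorphisms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two control systems are \emph{equivalent by pure prolongation}, in the sense of L\'evine, if they become static feedback equivalent when integrators are added to their inputs. The dynamic extension algorithm decomposes Lie-B\"acklund isomorphisms into such equivalences at generic points. We remove the genericity assumption for real analytic systems, at the price of adding \emph{idle inputs}, which do not enter the dynamics. After this addition and a change of the idle inputs, every analytic Lie-B\"acklund isomorphism between systems on open subsets of Euclidean spaces is a composition of \emph{two} equivalences by pure prolongation, regular on any prescribed compact subset of its domain. On manifolds, this holds if, and only if, the tangent bundles of the state spaces are stably isomorphic near that subset. In particular, near any point where an analytic system has an analytic flat output, it is made feedback linearizable by idle inputs, a pure prolongation, a regular static feedback and a second pure prolongation. A globally flat two-input system shows that one prolongation is not enough. Without idle inputs, no finite sequence of prolongations and regular static feedbacks linearizes that system at the origin.
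\end{abstract}

\noindent\textbf{\textit{Keywords---}} differential flatness; Lie-B\"acklund isomorphism; pure prolongation; dynamic extension; singularities; transfer matrices.

\section{Introduction}

There are two elementary ways of transforming a control system without losing trajectories: applying a regular static feedback, and adding integrators to some inputs. The second is called \emph{pure prolongation} \cite{CLM,L}. Differential flatness is defined through a larger class of transformations, the \emph{Lie-B\"acklund isomorphisms} \cite{FLMR}. L\'evine \cite{L} calls two systems \emph{$P^2$-equivalent} when they have static feedback equivalent pure prolongations. He characterizes the systems that are $P^2$-equivalent to a controllable linear one, shows that they form a proper subclass of the flat systems, and proposes to extend the approach to flatness in general.

As a relation between systems, $P^2$-equivalence is not transitive (section~\ref{ex1:sec}). It is therefore natural to ask whether it \emph{generates} Lie-B\"acklund equivalence, and in how many steps.

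At generic points, it does. This follows from the dynamic extension algorithm \cite{DM,DGM}, and a version for Pfaffian systems is the extension theorem of Sluis (see \cite[Theorem 2.2]{CH}). For two inputs, Gst\"ottner, Kolar and Sch\"oberl \cite{GKS} linearize every $(x,u)$-flat system by prolonging one suitably chosen input, and Nicolau, Respondek and Li \cite{NRL} identify flatness with linearizability by successive one-fold prolongations. Hartl, Gst\"ottner and Sch\"oberl \cite{HGS} obtain partial extensions to more inputs.

All these constructions need constant ranks and work on an open dense set. The points they discard may be perfectly regular for the flat output, and may include the equilibrium of interest. These points are thus different from the intrinsic and apparent singularities of \cite{KLO}, where the flat output itself breaks down. At such points Martin's theorem \cite{Ma} (see \cite[Theorem 2.1]{L}) still gives an endogenous dynamic feedback, but does not decompose it into integrators and static feedbacks.

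We study the question with no rank assumption, at an arbitrary point and, more generally, along an arbitrary compact set of jets. An \emph{idle input} is an additional input that does not appear in the dynamics. Once prolonged, it provides the compensator with a free chain of integrators. The results are the following.

\begin{itemize}
\item[1.] \textbf{Theorem~\ref{main:thm}}, the main result. An analytic Lie-B\"acklund isomorphism becomes a \textbf{composition of two $P^2$-equivalences} along a compact set, after adding idle inputs and changing them triangularly, if, and only if, the tangent bundles of the two state spaces are stably isomorphic there. This condition always holds at a point, and for open subsets of Euclidean spaces. Three factors suffice if the idle inputs must be left unchanged.
\item[2.] \textbf{Corollary~\ref{flat:cor}}, which deduces a \textbf{characterization of analytic flat outputs at every point} in terms of idle inputs and two pure prolongations.
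\item[3.] \textbf{Proposition~\ref{real:prop}}, on which both rest. It holds in the $C^\infty$ case too, and uses no idle input. An isomorphism is a composition of $s$ $P^2$-equivalences exactly when its transfer matrix has a corresponding factorization: \textbf{there is no integrability condition}.
\item[4.] \textbf{Proposition~\ref{ex:prop}}. The numbers two and three are optimal, and \textbf{idle inputs cannot be dispensed with} in general. Indeed, the system
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1\exp(x_2u_1+x_1u_2)$$
is globally flat, but no finite sequence of prolongations and regular static feedbacks linearizes it at the origin.
\end{itemize}

These are structure theorems. They start from a given isomorphism and do not provide a test for flatness.

Section~\ref{recall:sec} contains the definitions. Section~\ref{comp:sec} reduces the problem to matrix factorization, and section~\ref{main:sec} proves the main theorem. Two examples follow in section~\ref{ex:sec}, then some concluding remarks. An appendix contains the lemma through which analyticity enters the main theorem.

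\section{Recalls on Equivalences and Transfer Matrices}\label{recall:sec}

We consider systems
$$\Sigma:\ \dot x=f(x,u),\quad x\in X,\qquad\qquad \Sigma':\ \dot z=g(z,v),\quad z\in Z,$$
where $X$ and $Z$ are manifolds, possibly of dimension $0$, and $u,v\in\R^m$. The map $f$ need only be defined on an open subset of $X\times\R^m$, and nothing is assumed on the rank of $\partial f/\partial u$. The same goes for $g$. All the data are $C^\infty$, or all are real analytic. Boldface letters denote multi-integers, and $\ol u=(u,\dot u,\ldots)$.

\subsection{Recalls on Lie-B\"acklund Equivalence and Flatness}

The jet space $X\times\R^m_\infty$, with coordinates $(x,\ol u)$, carries the product topology and the Cartan field
$$D=f(x,u)\frac{\partial}{\partial x}+\sum_{i,k}u_i^{(k+1)}\frac{\partial}{\partial u_i^{(k)}}.$$
We fix a nonempty compact subset $\cC$ of the domain of $D$, for instance a point, or the set of jets of a trajectory over a compact time interval. For $\rho\geq0$, let $\cC_\rho$ be its projection to the space of $(x,u,\ldots,u^{(\rho)})$ and let $R_\rho$ be the ring of germs of functions along $\cC_\rho$. Then $D$ is a derivation of $R\triangleq\bigcup_\rho R_\rho$.

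\begin{defn}
A \emph{Lie-B\"acklund isomorphism} $\Phi:\Sigma\to\Sigma'$ along $\cC$ is a diffeomorphism from a neighborhood of $\cC$ to an open subset of $Z\times\R^m_\infty$ which relates the Cartan fields, each component of $\Phi$ and of $\Phi^{-1}$ depending on finitely many variables.
\end{defn}

We use $\Phi$ to identify the germs of functions and forms of the two systems. The \emph{trivial system} has no state and input $y\in\R^m$. If $\Sigma'$ is trivial, $\Sigma$ is \emph{flat} along $\cC$ and $y\in R^m$ is a \emph{flat output}.

We write $\Sigma_{+k}$ for the system $\dot x=f(x,u)$ with input $(u,\zeta)\in\R^{m+k}$, and call $\zeta_1,\ldots,\zeta_k$ \emph{idle inputs}. We put $\Phi_{+k}=\Phi\times\mathrm{id}$. For $\Sigma_{+k}$, ``along $\cC$'' means along $\cC\times\cC'$ for any given nonempty compact $\cC'\subset\R^k_\infty$. A \emph{change of idle inputs} of $\Sigma'_{+k}$ is a Lie-B\"acklund isomorphism from $\Sigma'_{+k}$ to itself that fixes $z$ and $v$ and has the form
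\begin{equation}\label{change:eq}
\tilde\zeta_i=\zeta_i+\psi_i(z,\ol v,\ol\zeta_1,\ldots,\ol\zeta_{i-1}),\qquad i=1,\ldots,k.
\end{equation}
Such formulas can always be inverted recursively.

\subsection{Recalls on Equivalence by Pure Prolongation}

For $\mbf j\in\N^m$, the \emph{pure prolongation} $\Sigma^{[\mbf j]}$ is obtained by adding $j_i$ integrators to the $i$th input.\footnote{This is the prolongation of order $\mbf j-\mbf 1$ of \cite{L}. The shift has no effect on definition~\ref{P2:def}, since static equivalence persists when all inputs are prolonged once.} Its input is $(u_1^{(j_1)},\ldots,u_m^{(j_m)})$, and it has the same jet space and Cartan field as $\Sigma$. The pure prolongations of the trivial system are the Brunovsk\'y forms.

A \emph{static equivalence} along $\cC$ is a Lie-B\"acklund isomorphism given by $z=\varphi(x)$, $v=W(x,u)$, where $\varphi$ and $(\varphi,W)$ are diffeomorphisms on neighborhoods of the projections of $\cC$. If $\varphi$ is the identity, it is a \emph{regular static feedback}.

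\begin{defn}[{see \cite[Definitions 4.1 and 4.2]{L}}]\label{P2:def}
A Lie-B\"acklund isomorphism $\Sigma\to\Sigma'$ is a \emph{$P^2$-equivalence} if it is a static equivalence $\Sigma^{[\mbf j]}\to\Sigma'^{[\mbf l]}$ for some $\mbf j$ and $\mbf l$. A system is \emph{$P^2$-flat} if it has a $P^2$-equivalence to the trivial system.
\end{defn}

In a composition along $\cC$, each factor is required to be a $P^2$-equivalence along the whole image of $\cC$ by the preceding ones.

\subsection{Recalls on Transfer Matrices}

We use transfer matrices of the variational system, as in \cite{Ha}, but over the ring $R$ instead of a field of meromorphic functions, so that singularities remain visible.

Let $E$ be the ring of formal series $\sum_{k\leq e}a_kD^k$, with $a_k\in R$ and $e\in\Z$, multiplied according to
$$D^ka=\sum_{i\geq0}\binom ki a^{(i)}D^{k-i},\qquad k\in\Z.$$
The \emph{order} of a series, or of a matrix of series, is the largest exponent that occurs in it, and its \emph{leading coefficient} is the corresponding coefficient. The order of a product is at most the sum of the orders.

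Let $O\subset E$ be the subring of series of order at most $0$, and put $\delta=D^{-1}$. The coefficient of $D^0$ defines a ring homomorphism $\sigma:O\to R$ with kernel $\delta O=O\delta$. A matrix $K\in GL_m(O)$ is called \emph{biproper}. By summing a geometric series, a square matrix $K$ over $O$ is biproper if, and only if, $\sigma(K)$ is invertible over $R$. In particular $D^cKD^{-c}$ is biproper with $K$, for all $c\in\Z$. For $\mbf a\in\Z^m$ we put $D^{\mbf a}=\diag(D^{a_1},\ldots,D^{a_m})$.

The $R$-module of germs of 1-forms is
$$\Omega=\Omega_X\oplus\bigoplus_{i,k}R\,du_i^{(k)},$$
where $\Omega_X$ consists of the sections of the pull-back of $\mathrm T^*X$. The module $\Omega_X$ is finitely generated and projective, since $X$ embeds in a Euclidean space. The Lie derivative along $D$ makes $\Omega$ a left module over the ring $R[D]\subset E$ of differential operators. In a chart,
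\begin{equation}\label{var:eq}
(D-A)\,dx=B\,du,\qquad A=\partial f/\partial x,\quad B=\partial f/\partial u,
\end{equation}
and $D-A=D(I-\delta A)$ is invertible over $E$. Hence, near each point, an $R[D]$-linear map from $\Omega$ to the module $E^m$ of rows is determined by the images of the $du_i$. The formulas
$$[du^{(k)}]_u=D^kI,\qquad [dx]_u=(D-A)^{-1}B$$
define such a map. By uniqueness, these local maps glue to an $R[D]$-linear map $\omega\mapsto[\omega]_u$ along $\cC$. Since $[dx]_u$ has negative order, we have, for $\omega_X\in\Omega_X$ and rows $c_k\in R^m$,
\begin{equation}\label{poly:eq}
\Big[\omega_X+\sum_{k\geq0}c_k\,du^{(k)}\Big]_u=\sum_{k\geq0}c_kD^k+(\text{terms of negative order}).
\end{equation}

The \emph{transfer matrix} of $\Phi:\Sigma\to\Sigma'$ is $T\triangleq[dv]_u$. It satisfies the chain rule
\begin{equation}\label{chain:eq}
[\omega]_u=[\omega]_v\,T,\qquad\omega\in\Omega,
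\end{equation}
because both sides are $R[D]$-linear and agree on $dv$. Thus $T\in GL_m(E)$, with inverse $[du]_v$, and the transfer matrix of a composition is the product of the transfer matrices. That of $\Phi_{+k}$ is the block diagonal matrix $T\oplus I_k$.

\section{Compositions of Pure Prolongations}\label{comp:sec}

\subsection{The Transfer Matrix of a $P^2$-Equivalence}

Let $\cP$ be the set of square matrices, of any size, of the form $D^{\mbf a}KD^{\mbf b}$ with $K$ biproper. Let $\cP^s$ be the set of products of $s$ matrices of $\cP$. The next lemma is a nonlinear form of the classical link between static feedback and biproper matrices \cite{HH}. The weights $\mbf a,\mbf b$ play the role of the offsets in the structural analysis of implicit equations \cite{Pr}.

\begin{lem}\label{one:lem}
$\Phi$ is a $P^2$-equivalence if, and only if, $T\in\cP$.
\end{lem}

\begin{proof}
The transfer matrix from $\Sigma^{[\mbf j]}$ to $\Sigma'^{[\mbf l]}$ is $D^{\mbf l}TD^{-\mbf j}$. For a static equivalence, this matrix and its inverse have order at most $0$ by \eqref{poly:eq}, so $T\in\cP$.

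Conversely, let $T\in\cP$. Conjugating by a scalar power of $D$, we find $\mbf j,\mbf l\in\N^m$ such that $D^{\mbf l}TD^{-\mbf j}$ is biproper. We may thus assume that $T$ is biproper. Choose $N$ such that $(z,v)$ is a function of $(x,u,\ldots,u^{(N)})$ and $(x,u)$ is a function of $(z,v,\ldots,v^{(N)})$. Since $[dv^{(k)}]_u=D^kT$ has order at most $k$, \eqref{poly:eq} gives $\partial v^{(k)}/\partial u^{(N)}=0$ for $k<N$. By induction, the components of $v^{(k)}$ lie in $R_N$ for $k\leq N$, and those of $v^{(N+1)}$ lie in $R_{N+1}$. The same holds with the systems exchanged. So $\Phi$ induces diffeomorphisms near $\cC_N$ and near $\cC_{N+1}$. This is a static equivalence between the prolongations with $N+1$ integrators on every input.
\end{proof}

\begin{lem}\label{P:lem}
\begin{itemize}
\item[(a)] $\cP$ is stable under inversion, and under left or right multiplication by permutation matrices and by the matrices $D^{\mbf a}$.
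\item[(b)] A block triangular matrix over $E$ whose diagonal blocks are in $\cP$ is in $\cP$.
\item[(c)] For $P\in\cP$ there is $r\geq1$ such that $(I+S)P$ and $P(I+S)$ are in $\cP$ whenever $\ord S\leq-r$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is clear. For (b), we may assume by (a) that the diagonal blocks are biproper. Conjugate by $\diag(D^cI,D^{2c}I,\ldots)$, with $|c|$ large and $c$ of the appropriate sign. The off-diagonal blocks then have negative order, so the matrix is biproper. For (c), write $P=D^{\mbf a}KD^{\mbf b}$ and take $r$ larger than all the differences $a_i-a_j$ and $b_i-b_j$. Then $D^{-\mbf a}SD^{\mbf a}$ and $D^{\mbf b}SD^{-\mbf b}$ have negative order, and the factor $I+S$ can be absorbed into $K$.
\end{proof}

\subsection{Realization of Matrix Factorizations}

The factors of a transfer matrix are in general not transfer matrices, because the forms they define need not be exact. The following observation removes this difficulty.

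\begin{lem}\label{trunc:lem}
Fix a matrix $M$ over $E$ and an integer $r\geq1$. For $N\in\N$, let $M_{\langle N\rangle}$ be the sum of the terms of $D^NM$ with exponent larger than $N-r$. There is $\rho\geq0$, \emph{independent of $N$}, such that all the coefficients of $M_{\langle N\rangle}$ have entries in $R_\rho$.
\end{lem}

\begin{proof}
If $M=\sum_{l\leq e}C_lD^l$, the coefficient of $D^{N+k}$ in $D^NM$ is $\sum_{i=0}^{e-k}\binom NiC_{k+i}^{(i)}$. For $k>-r$, these sums involve a finite list of functions that does not depend on $N$.
\end{proof}

If $\Lambda=\sum_{k\geq0}C_kD^k$ is a differential operator and $h$ is a column of functions, we write $\Lambda\cdot h=\sum C_kh^{(k)}$. Then
\begin{equation}\label{exact:eq}
d(\Lambda\cdot h)=\Lambda\,dh+\sum_k(dC_k)\,h^{(k)}.
\end{equation}
If the $C_k$ have entries in $R_\rho$, the image of the last sum by $[\,\cdot\,]_u$ has order at most $\rho$, however large the order of $\Lambda$ may be.

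\begin{prop}\label{real:prop}
Let $s\geq1$. A Lie-B\"acklund isomorphism is a composition of $s$ $P^2$-equivalences along $\cC$ if, and only if, its transfer matrix is in $\cP^s$. In that case, each of the first $s-1$ factors can be taken to be a pure prolongation followed by a regular static feedback that is affine in the input.
\end{prop}

\begin{proof}
Necessity, and sufficiency for $s=1$, follow from lemma~\ref{one:lem}. Let $s\geq2$ and $T\in\cP^s$. Moving a diagonal factor into the adjacent matrix, we can write $T=P_s\cdots P_2KD^{\mbf j}$ with $P_i\in\cP$, $K$ biproper and $\mbf j\in\N^m$. Two successive pure prolongations form a single one, so we may replace $\Sigma$ by $\Sigma^{[\mbf j]}$ and assume $\mbf j=\mbf 0$.

Let $r$ be given by lemma~\ref{P:lem}(c) for $P_2$, let $\rho$ be given by lemma~\ref{trunc:lem} for $K$ and $r$, and put $N=\rho+r$. Then $K_{\langle N\rangle}$ is a differential operator, and
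$$w\triangleq K_{\langle N\rangle}\cdot u=\sigma(K)\,u^{(N)}+\alpha,$$
where $\alpha$ and the invertible matrix $\sigma(K)$ have entries in $R_{N-1}$. This is a regular static feedback of $\Sigma^{[(N,\ldots,N)]}$. Let $\Sigma_1$ be the resulting system, with input $w$.

By \eqref{exact:eq}, $[dw]_u-D^NK$ has order at most $\rho=N-r$. Thus $[dw]_u=D^N(I+S)K$ with $\ord S\leq-r$. The transfer matrix from $\Sigma_1$ to $\Sigma'$ is therefore
$$P_s\cdots P_2\,(I+S)^{-1}D^{-N}.$$
Since $(I+S)^{-1}-I$ has order at most $-r$, this matrix is in $\cP^{s-1}$. We conclude by induction on $s$.
\end{proof}

\section{Flatness by Two Pure Prolongations}\label{main:sec}

In this section all the data are analytic. A module is \emph{stably free} if its direct sum with some $R^a$ is isomorphic to some $R^b$.

\subsection{Stable Factorization of Transfer Matrices}

Gaussian elimination on $T$ would require dividing by functions that vanish on $\cC$. We replace it by projective resolutions. The method is that of the theorem of Bass, Heller and Swan on $K_1$ of Laurent polynomial rings \cite{BHS}. As $\delta$ is not central here, we give the complete argument.

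Let $GL(E)$ be the union of the groups $GL_k(E)$ under the inclusions $T\mapsto T\oplus1$, and let $H$ be the subgroup of finite products of matrices of $\cP$. By lemma~\ref{P:lem}(b), $H$ contains the elementary matrices. By Whitehead's lemma \cite[Lemma 3.1]{Mi}, valid over any ring, these generate the commutator subgroup of $GL(E)$. Hence $GL(E)/H$ is an abelian group. We write it additively and denote by $\chi(T)$ the class of $T$.

A left $O$-module $Q$ is called \emph{admissible} if $Q\cong O^k/O^kT$ for some $T\in GL_k(E)$ with entries in $O$. We then say that $T$ \emph{presents} $Q$. Every $O$-module is an $R$-module, since $R\subset O$. Conversely, $\sigma$ turns every $R$-module into an $O$-module killed by $\delta$.

\begin{lem}\label{adm:lem}
\begin{itemize}
\item[(a)] If $T$ presents $Q$, the class $\chi(Q)\triangleq\chi(T)$ depends only on $Q$.
\item[(b)] Let $0\to Q'\to Q\to Q''\to0$ be exact. If $Q''$ and one of the other two modules are admissible, so is the third, and $\chi(Q)=\chi(Q')+\chi(Q'')$.
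\item[(c)] A finitely generated projective $R$-module, with $\delta$ acting by zero, is admissible. If it is stably free, its class $\chi$ is zero.
\end{itemize}
\end{lem}

\begin{proof}
Let $\pi_0:O^l\to Q$ be a surjection with kernel $O^lT_0$, where $T_0\in GL_l(E)$, and let $\pi:O^k\to Q$ be any surjection. Each of $\pi,\pi_0$ lifts through the other. Hence both maps $(\pi,0)$ and $(0,\pi_0)$ from $O^{k+l}$ to $Q$ differ from $(\pi,\pi_0)$ by an automorphism of $O^{k+l}$. It follows that
\begin{equation}\label{fit:eq}
\ker(\pi,0)=O^{k+l}(I_k\oplus T_0)K
\end{equation}
with $K$ biproper. So any surjection from $O^k$ onto an admissible module becomes a presentation once enough generators with zero image are added.

(a) If $\ker\pi=O^kT$, the rows of $T\oplus I_l$ and those of $(I_k\oplus T_0)K$ are two bases of the module \eqref{fit:eq}. These matrices differ by a biproper left factor, so $\chi(T)=\chi(T_0)$.

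(b) In both cases $Q$ is finitely generated. Choose a surjection $\pi:O^k\to Q$. After adding generators with zero image, the kernel of $O^k\to Q''$ is $O^kT''$, where $T''$ presents $Q''$. The map $\pi':\xi\mapsto\pi(\xi T'')$ sends $O^k$ onto $Q'$, and $\ker\pi=(\ker\pi')T''$. Adding further generators with zero image replaces $T''$ by $T''\oplus I$ and $\pi'$ by $(\pi',0)$. If $Q'$ is admissible, we may thus assume that $\ker\pi'=O^kT'$ with $T'\in GL_k(E)$, and $T'T''$ presents $Q$. If $Q$ is admissible, we may assume that $\ker\pi=O^kT$ with $T\in GL_k(E)$, and $T'=T(T'')^{-1}$ has entries in $O$ and presents $Q'$. Additivity follows in both cases.

(c) Write the module as $R^ke$, with $e$ an idempotent matrix over $R$. Put
$$\tilde e=\delta e\delta^{-1},\qquad J=e\tilde e+(I-e)(I-\tilde e).$$
Then $\sigma(J)=I$ and $J\tilde e=eJ$, so $\Theta=J\delta$ commutes with $e$. The matrix $T=\Theta e+I-e$ has inverse $\Theta^{-1}e+I-e$ over $E$. Since $O^k\Theta=\delta O^k$, we have $O^kT=\delta O^ke\oplus O^k(I-e)$, so $T$ presents $R^ke$. Finally, $R^k$ is presented by $\delta I\in\cP$, and the last assertion follows from (b).
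\end{proof}

\begin{prop}\label{K1:prop}
If an admissible module $Q$ is stably free over $R$, then $\chi(Q)=0$.
\end{prop}

\begin{proof}
Call \emph{$h$-filtration} of $Q$ a chain of $O$-submodules $Q=Q_0\supset\cdots\supset Q_d=0$ such that $\delta Q_i\subset Q_{i+1}$ and each $Q_i/Q_{i+1}$ has a resolution of length at most $h$ by finitely generated projective $R$-modules.

We first show that $Q=O^k/O^kT$ has an $h$-filtration for some $h$. Take $Q_i=\delta^iQ$ and $d\geq1$ with $d\geq\ord T^{-1}$. Then $\delta^dO^k\subset O^kT$, so $Q_d=0$. The $R$-module $O^k/\delta^dO^k$ is free of finite rank. The image $V_i$ of $\delta^iO^k+O^kT$ in it is generated over $R$ by the rows of $\delta^lI$, for $i\leq l<d$, and of $\delta^lT$, for $0\leq l<d$. Since $Q_i/Q_{i+1}\cong V_i/V_{i+1}$, lemma~\ref{res:lem} of the appendix gives the required resolutions.

We now prove, by induction on $h$, that $\chi(Q)=0$ for every admissible $Q$ that is stably free over $R$ and has an $h$-filtration.

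If $h=0$, the quotients $Q_i/Q_{i+1}$ are projective. Their direct sum $\bar Q$ is isomorphic to $Q$ over $R$, hence stably free. By lemma~\ref{adm:lem}(b) and (c), $\chi(Q)=\chi(\bar Q)=0$.

Let $h>0$. For $i<d$, choose finitely many $q_{i\alpha}\in Q_i$ whose classes generate $Q_i/Q_{i+1}$. Since $\delta^{d-i}q_{i\alpha}=0$, there is a homomorphism
$$F\triangleq\bigoplus_{i,\alpha}(O/O\delta^{d-i})\,e_{i\alpha}\longrightarrow Q,\qquad e_{i\alpha}\mapsto q_{i\alpha}.$$
Put $F_l=\bigoplus_{i,\alpha}\delta^{\max(l-i,0)}Oe_{i\alpha}$. Then $F_0=F$, $F_d=0$, $\delta F_l\subset F_{l+1}$, and $F_l$ is mapped into $Q_l$. For $l<d$, the $R$-module $F_l/F_{l+1}$ is free on the classes of $\delta^{l-i}e_{i\alpha}$, $i\leq l$, and it is mapped onto $Q_l/Q_{l+1}$. By descending induction, $F_l\to Q_l$ is onto for all $l$.

Let $Q'$ be the kernel of $F\to Q$ and let $Q'_l=Q'\cap F_l$. The sequences
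$$0\to Q'_l/Q'_{l+1}\to F_l/F_{l+1}\to Q_l/Q_{l+1}\to0$$
are exact, so $(Q'_l)$ is an $(h-1)$-filtration by Schanuel's lemma. The module $F$ is presented by a diagonal matrix of powers of $\delta$, so $\chi(F)=0$. By lemma~\ref{adm:lem}(b), $Q'$ is admissible and $\chi(Q)=-\chi(Q')$. Over $R$, the module $F$ is free and isomorphic to $Q\oplus Q'$, so $Q'$ is stably free. The induction hypothesis gives $\chi(Q')=0$.
\end{proof}

It remains to identify the module presented by a transfer matrix.

\begin{lem}\label{index:lem}
If the transfer matrix $T$ of $\Phi$ has entries in $O$ and $Q=O^m/O^mT$, then $Q\oplus\Omega_Z\oplus R^m\cong\Omega_X\oplus R^m$ as $R$-modules.
\end{lem}

\begin{proof}
By \eqref{poly:eq} and \eqref{chain:eq},
\begin{align*}
\Omega_0&\triangleq\{\omega\in\Omega:[\omega]_u\in O^m\}=\Omega_X\oplus\textstyle\bigoplus_iR\,du_i,\\
\Omega_0'&\triangleq\{\omega\in\Omega:[\omega]_u\in O^mT\}=\Omega_Z\oplus\textstyle\bigoplus_iR\,dv_i.
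\end{align*}
The map $\Omega_0\to Q$ induced by $[\,\cdot\,]_u$ has kernel $\Omega_0'$. To see that it is onto, take $\xi\in O^m$, let $\Lambda$ be the sum of the terms of $\xi T^{-1}$ with nonnegative exponent, and put $\omega=\Lambda\,dv$. Then $[\omega]_u-\xi=(\Lambda-\xi T^{-1})T\in O^mT$, so $\omega\in\Omega_0$ and its image is the class of $\xi$. Finally, $\Omega_0'$ is a direct summand of $\Omega$, hence of $\Omega_0$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

\begin{thm}\label{main:thm}
Let $\Phi:\Sigma\to\Sigma'$ be an analytic Lie-B\"acklund isomorphism between analytic systems, along a compact set $\cC$. The following are equivalent.
\begin{itemize}
\item[(i)] The tangent bundles of $X$ and $Z$ are stably isomorphic along $\cC$, that is, $\Omega_X\oplus R^a\cong\Omega_Z\oplus R^b$ for some $a,b$.
\item[(ii)] For some $k$ and some change of idle inputs $\Psi$, the map $\Psi\circ\Phi_{+k}$ is a composition of \emph{two} $P^2$-equivalences along $\cC$.
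\item[(iii)] For some $k$, the map $\Phi_{+k}$ is a composition of \emph{three} $P^2$-equivalences along $\cC$.
\item[(iv)] For some $k$ and some change of idle inputs $\Psi$, the map $\Psi\circ\Phi_{+k}$ is a composition of finitely many $P^2$-equivalences along $\cC$.
\end{itemize}
They all hold if $\cC$ is a point, or if $X$ and $Z$ are open subsets of Euclidean spaces.
\end{thm}

\begin{proof}
In the two cases of the last sentence, $\Omega_X$ and $\Omega_Z$ are free, so (i) holds. Clearly each of (ii) and (iii) implies (iv). A pure prolongation adds a free summand to $\Omega_X$, and a static equivalence preserves $\Omega_X$. As $\Psi$ fixes $z$, (iv) gives the isomorphism of (i) over the ring of $\Sigma_{+k}$. Fixing the value of $\ol\zeta$ gives (i). We now assume (i) and prove (iii) and (ii).

\emph{Step 1: a factorization of some length.} Prolonging all the inputs of $\Sigma$ multiplies $T$ on the right by a power of $\delta$. This changes neither $\chi(T)$ nor (i). To compute $\chi(T)$, we may thus assume that $T$ has entries in $O$. By lemma~\ref{index:lem} and (i), the module $Q$ presented by $T$ satisfies $Q\oplus\Omega_Z\oplus R^{m+a}\cong\Omega_Z\oplus R^{m+b}$. Adding a complement of $\Omega_Z$ in a free module shows that $Q$ is stably free. By proposition~\ref{K1:prop}, $\chi(T)=0$. So some matrix $G=T\oplus I$, of size $\mu\geq m$, satisfies
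$$G^{-1}=M_s\cdots M_1,\qquad M_i\in\cP.$$

\emph{Step 2: three factors.} We use a block linearization in the manner of Higman; compare the stable triangular factorizations of \cite{DV}. Put $k=s\mu-m$. Define matrices $L$ and $P$ by their action on columns made of $s$ blocks of size $\mu$:
\begin{align*}
L\xi&=\eta,\quad\text{where }\eta_1=\xi_1\text{ and }\eta_{i+1}=\xi_{i+1}+M_i\eta_i,\\
P\eta&=(M_s\eta_s,\ \eta_2-M_1\eta_1,\ \ldots,\ \eta_s-M_{s-1}\eta_{s-1}).
\end{align*}
The matrix $L$ is lower triangular with unit diagonal. If the first block row of $P$ is moved to the last position, $P$ becomes block upper triangular, with diagonal blocks $-M_1,\ldots,-M_{s-1},M_s$. Moreover,
$$PL\xi=\Big(G^{-1}\xi_1+\sum_{i=2}^sM_s\cdots M_i\,\xi_i,\ \xi_2,\ \ldots,\ \xi_s\Big),$$
so $U\triangleq PL(T\oplus I_k)$ is upper triangular with unit diagonal. By lemma~\ref{P:lem}, the matrices $L$, $P$ and $U$ are in $\cP$, and
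\begin{equation}\label{three:eq}
T\oplus I_k=L^{-1}P^{-1}U\in\cP^3.
\end{equation}
Proposition~\ref{real:prop} gives (iii).

\emph{Step 3: absorbing $L$ into a change of idle inputs.} By lemma~\ref{P:lem}(c), there is $r\geq1$ such that $\tilde LL^{-1}P^{-1}\in\cP$ whenever $\ord(\tilde L-L)\leq-r$. This remains true if the coefficients of $\tilde L$ depend on $\ol\zeta$. Those of $L$ do not. Let $\rho$ be given by lemma~\ref{trunc:lem} for $L$ and $r$, in the system $\Sigma'$. Write $v_{m+i}=\zeta_i$, and define $\mbf N\in\N^{m+k}$ by
$$N_1=\cdots=N_m=0,\qquad N_{m+i}=\rho+ir\quad(1\leq i\leq k).$$
For $i>m$ and $j<i$ we have $N_i-r\geq N_j$, so $\Lambda_{ij}\triangleq(L_{ij})_{\langle N_i\rangle}D^{-N_j}$ is a differential operator. The formulas
$$\tilde v_i=v_i\quad(i\leq m),\qquad \tilde v_i=v_i+\sum_{j<i}\Lambda_{ij}\cdot v_j\quad(i>m)$$
have the form \eqref{change:eq}, and define a change of idle inputs $\Psi$.

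The transfer matrix of $\Psi$ is lower triangular with unit diagonal. Its first $m$ rows, like those of $L$, are rows of the identity. By \eqref{exact:eq}, its entry $(i,j)$, for $i>m$ and $j<i$, is $\Lambda_{ij}$ if $j>m$, and $\Lambda_{ij}$ plus a term of order at most $\rho\leq N_i-r$ if $j\leq m$. This matrix is therefore $D^{\mbf N}\tilde LD^{-\mbf N}$, with $\ord(\tilde L-L)\leq-r$.

Since $D^{\mbf N}$ commutes with $T\oplus I_k$, \eqref{three:eq} shows that the transfer matrix of $\Psi\circ\Phi_{+k}$ is
$$D^{\mbf N}\tilde L\,(T\oplus I_k)\,D^{-\mbf N}=\big(D^{\mbf N}\tilde LL^{-1}P^{-1}\big)\big(UD^{-\mbf N}\big)\in\cP^2.$$
Proposition~\ref{real:prop} gives (ii).
\end{proof}

\begin{cor}\label{flat:cor}
Let $\Sigma$ be analytic, and suppose that $\cC$ is a point or that $X$ is open in $\R^n$. If $y$ is an analytic flat output along $\cC$, there exist $k\in\N$, $\mbf j,\mbf l\in\N^{m+k}$, and a regular static feedback, affine in the input, turning $(\Sigma_{+k})^{[\mbf j]}$ into a system $\Sigma_1$, such that $\Sigma_1^{[\mbf l]}$ is static equivalent along $\cC$ to a Brunovsk\'y form whose first $m$ outputs are $y_1,\ldots,y_m$.

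Conversely, if $\cC$ is a point, every $y\in R^m$ with this property is a flat output of $\Sigma$ at that point.
\end{cor}

\begin{proof}
The first assertion is theorem~\ref{main:thm}(ii) with $\Sigma'$ trivial, the first factor being chosen as in proposition~\ref{real:prop}.

For the converse, let $(y,\eta)$ be the resulting flat output of $\Sigma_{+k}$ at a point above $\cC$. Put $T=[dy]_u$ and $[du]_{(y,\eta)}=(M\ \ M')$. The chain rule gives $TM=I$ and $TM'=0$. Analytic germs at a point form an integral domain, so all these matrices have entries in the division ring of series over its fraction field. Hence $MT=I$ and $M'=0$. By \eqref{var:eq} and \eqref{poly:eq}, neither $u$ nor $x$ depends on $\ol\eta$. They are thus functions of the independent variables $\ol y$, and $y$ is a flat output.
\end{proof}

The system $\Sigma_1$ is $P^2$-flat, so it belongs to the class studied in \cite{L}.

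\begin{rem}
Suppose that $X$ and $Z$ are Euclidean spaces and that $f$, $g$, $\Phi$ and $\Phi^{-1}$ are polynomial. One may then take for $R$ the polynomial ring in $(x,\ol u)$. Lemma~\ref{res:lem} follows from Hilbert's syzygy theorem, and the proof of (ii) and (iii) is unchanged. All the factors are then polynomial with polynomial inverses, and the factorizations hold on the whole jet space.
\end{rem}

\section{Examples}\label{ex:sec}

\subsection{A Two-Input System That Needs an Idle Input}\label{ex1:sec}

Let $\Sigma$ be the system
\begin{equation}\label{ex:eq}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1e^{\theta},\qquad\text{where }\theta=x_2u_1+x_1u_2.
\end{equation}
Put $y_1=x_3$ and $y_2=x_2e^{-\theta}$. Then $\dot y_1y_2=x_1x_2$, and therefore
$$\theta=\frac{d}{dt}(\dot y_1y_2),\qquad x_1=\dot y_1e^{-\theta},\qquad x_2=y_2e^{\theta},\qquad x_3=y_1.$$
Conversely, for arbitrary $y$, these formulas give a trajectory with output $y$. So they define a global analytic Lie-B\"acklund isomorphism $\Phi$ from $\Sigma$ to the trivial system.

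\begin{prop}\label{ex:prop}
The following hold even if $C^\infty$ transformations are allowed.
\begin{itemize}
\item[(a)] For no $k\geq0$, and at no point, is $\Sigma_{+k}$ $P^2$-flat.
\item[(b)] At a point where $x_1=x_2=0$, no finite composition of $P^2$-equivalences transforms $\Sigma$ into the trivial system.
\item[(c)] At a point where $x_1=x_2=0$, the map $\Phi_{+k}$ is not a composition of two $P^2$-equivalences, for any $k$.
\end{itemize}
\end{prop}

Parts (a) and (b) concern all flat outputs, and not only the one above. The proof combines the argument behind the ruled manifold criterion \cite{Sl,Ro} with a reduced word argument for $GL_2$, as in \cite{Co,Se}.

\begin{proof}
We replace all germs by their Taylor series at the point considered, and keep the notation $R$, $O$, $E$, $\cP$. Then $R$ is a local integral domain, and factorizations of transfer matrices persist.

Let $y$ now be any flat output of $\Sigma_{+k}$. Let $M=[du]_y$, of size $2\times(2+k)$, and let $\mbf b\in\Z^{2+k}$. We claim that the leading coefficient $\Lambda$ of $MD^{-\mbf b}$ satisfies
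\begin{equation}\label{ruled:eq}
(x_2\ \ x_1)\,\Lambda=0.
\end{equation}
Let $e$ be the order of $MD^{-\mbf b}$. The $i$th column of $\Lambda$ is zero if $e+b_i<0$. Otherwise it is $\partial u/\partial Y_i$, where $Y_i=y_i^{(e+b_i)}$. The matrix $[dx]_yD^{-\mbf b}=(D-A)^{-1}BMD^{-\mbf b}$ has order less than $e$, so $x$ involves no $y_i^{(l)}$ with $l\geq e+b_i$. Hence $\dot x$, and in particular $u$, is affine in the $Y_i$. It follows that
$$0=\frac{\partial^2\dot x_3}{\partial Y_i^2}=x_1e^\theta\Big(x_2\frac{\partial u_1}{\partial Y_i}+x_1\frac{\partial u_2}{\partial Y_i}\Big)^2,$$
which proves \eqref{ruled:eq}.

(a) If $\Sigma_{+k}$ were $P^2$-flat, then for some $y$ the matrix $M$ would consist of the first two rows of some $D^{\mbf a}KD^{\mbf b}$, with $K$ biproper. The rows of $\Lambda$ would be the first two rows of $\sigma(K)$, multiplied by numbers $\epsilon_1,\epsilon_2\in\{0,1\}$ that are not both zero. As $\sigma(K)$ is invertible, \eqref{ruled:eq} would give $\epsilon_1x_2=\epsilon_2x_1=0$ in $R$, which is false.

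(b) Let $k=0$, and suppose that $M$ is a product of matrices of $\cP$. Put $\Delta=\diag(1,\delta)$. Up to conjugation by a permutation, each $D^{\mbf a}$ is a nonnegative power of $\Delta$ times a scalar power of $D$. Moving the scalar powers to the right, we get
$$M=K_0\Delta K_1\cdots\Delta K_s\,D^e,\qquad K_i\text{ biproper}.$$
Choose such an expression with $s$ minimal. For $0<i<s$, let $c_i$ be the upper left entry of $\sigma(K_i)$. If $c_i=0$ and $K_i=(k_{pq})$, then
$$\Delta K_i\Delta D=\begin{pmatrix}k_{11}D&k_{12}\\ \delta k_{21}D&\delta k_{22}\end{pmatrix}$$
has entries in $O$, and its image by $\sigma$ has determinant $\det\sigma(K_i)$. It is thus biproper, which contradicts minimality. So $c=\prod_{0<i<s}c_i$ is not zero. The leading coefficient of $M$ is then
$$\Lambda=\sigma(K_0)\quad\text{if }s=0,\qquad\Lambda=c\,\sigma(K_0)\diag(1,0)\,\sigma(K_s)\quad\text{if }s\geq1.$$
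In both cases, \eqref{ruled:eq} gives $x_2\xi_1+x_1\xi_2=0$, where $\xi$ is the first column of $\sigma(K_0)$. The coordinates $x_1$ and $x_2$ vanish at the point, so the terms of degree one of this identity show that $\xi$ vanishes there. This contradicts the invertibility of $\sigma(K_0)$. Note that the contradiction persists if the factors of $M$ are allowed to depend on idle inputs.

(c) Suppose that $T\oplus I_k=D^{\mbf a}K_2D^{\mbf b}K_1D^{\mbf c}$ with $K_1,K_2$ biproper, where $T$ is the transfer matrix of $\Phi$. We may assume that all $b_i\leq0$. Then $K_2D^{\mbf b}K_1=T'\oplus D^{\mbf e}$, where $T'$ differs from $T$ by diagonal powers of $D$ on both sides. So the module $Q$ presented by $T'$ is a direct summand of $\bigoplus_iO/O\delta^{-b_i}$, and all the $R$-modules $\delta^lQ/\delta^{l+1}Q$ are projective.

Let $-l$ be the order of $T'$ and $\Lambda'$ its leading coefficient. Then $\delta^lQ/\delta^{l+1}Q\cong R^2/R^2\Lambda'$, so $R^2\Lambda'$ is a nonzero direct summand of $R^2$. Since $R$ is local, some entry of $\Lambda'$ is a unit. Using the corresponding entry of $T'$ as a pivot, we get $T'=K\diag(\delta^l,\lambda)K'$, with $K,K'$ biproper and $\lambda$ invertible in $E$. Since $R$ is a domain, the leading coefficient of $\lambda$ is a unit. Hence $T$, and so $T^{-1}=[du]_y$, is a product of matrices of $\cP$. This was excluded in the proof of (b).
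\end{proof}

\paragraph{Non-transitivity.} Return to the flat output $y_1=x_3$, $y_2=x_2e^{-\theta}$. Where $x_2\neq0$, the feedback $w=(y_2,u_2)$ is regular. Adding two integrators to $w_1$ gives the state $(x,y_2,\dot y_2)$. It is diffeomorphic to $(y_1,\dot y_1,\ddot y_1,y_2,\dot y_2)$, because
$$\theta=\log(x_2/y_2),\qquad\dot y_1=x_1x_2/y_2,\qquad\ddot y_1=(\theta-\dot y_1\dot y_2)/y_2.$$
At these points $\Sigma$ is $P^2$-equivalent to a $P^2$-flat system, although it is not $P^2$-flat by (a).

\paragraph{One idle input removes the singularity.} Put $\xi_1=x_1e^{\zeta}$, $\xi_2=x_2e^{-\zeta}$ and $\eta=\zeta-\frac d{dt}(\xi_1\xi_2)=\zeta-\theta$. Consider the substitutions
$$(x_1,x_2,\zeta)\mapsto(\xi_1,\xi_2,\zeta)\mapsto(\xi_1,\xi_2,\eta)\mapsto(\xi_1e^{-\eta},\xi_2e^{\eta},\eta)=(\dot y_1,y_2,\eta).$$
Each has a triangular Jacobian operator whose diagonal entries are nonvanishing functions. So the transfer matrix from $(u,\zeta)$ to the flat output $(y_1,y_2,\eta)$ is in $\cP^3$. By proposition~\ref{real:prop}, three $P^2$-equivalences linearize $\Sigma_{+1}$ along any compact set. By corollary~\ref{flat:cor}, two suffice if enough idle inputs are added.

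\subsection{A Flat System on a Non-Orientable Manifold}

Condition (i) of theorem~\ref{main:thm} can fail. For $y\in\R^2\setminus\{0\}$ with polar angle $\phi$, let $e=(\cos\frac\phi2,\sin\frac\phi2)$, which is defined up to sign, and let $e^\perp$ be its rotation by a right angle. Let $X$ be the manifold of triples $(y,e,\lambda)$, $\lambda\in\R$, modulo $(e,\lambda)\sim(-e,-\lambda)$. The equations
$$\dot y=\lambda e+\langle u,e^\perp\rangle e^\perp,\qquad\dot\lambda=\langle u,e\rangle,\qquad u\in\R^2,$$
define an analytic system on $X$. It has the global flat output $y$, since $\lambda=\langle\dot y,e\rangle$ and $u=\dot\lambda e+\langle\dot y,e^\perp\rangle e^\perp$.

Let $\cC$ be the circle of equilibria $|y|=1$, $\lambda=0$, $\ol u=0$. The bundle $\mathrm TX$ is not orientable over $\cC$, so it is not stably trivial. Thus no composition of $P^2$-equivalences linearizes this system along $\cC$, whatever the number of idle inputs.

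\section{Concluding Remarks}

For analytic systems taken up to idle inputs, static equivalence and pure prolongation generate Lie-B\"acklund equivalence at every point, and two $P^2$-equivalences always suffice. Consequently, a local property of analytic systems that is unaffected by static equivalence, by adding an integrator and by adding an idle input is invariant under all analytic Lie-B\"acklund isomorphisms, at singular points too.

Three questions are left open. We have not bounded the number of idle inputs. We do not know whether theorem~\ref{main:thm} holds for $C^\infty$ data. Finally, the proof of proposition~\ref{ex:prop}(b) is specific to $2\times2$ matrices. Suslin's theorem \cite{Su}, according to which $SL_m$ of a polynomial ring over a field is generated by elementary matrices for $m\geq3$, suggests that idle inputs may be unnecessary at a point when $m\geq3$, if more factors are allowed. By proposition~\ref{real:prop}, this is a question on the group $GL_m(E)$ alone.

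\begin{thebibliography}{99}\small
\bibitem{BHS} H. Bass, A. Heller and R. G. Swan, \emph{The Whitehead group of a polynomial extension}, Publ. Math. IH\'ES \textbf{22} (1964), 61--79.
\bibitem{Ca} H. Cartan, \emph{Vari\'et\'es analytiques r\'eelles et vari\'et\'es analytiques complexes}, Bull. Soc. Math. France \textbf{85} (1957), 77--99.
\bibitem{CLM} B. Charlet, J. L\'evine and R. Marino, \emph{Sufficient conditions for dynamic state feedback linearization}, SIAM J. Control Optim. \textbf{29} (1991), 38--57.
\bibitem{CH} J. N. Clelland and Y. Hu, \emph{On absolute equivalence and linearization I}, arXiv:2005.00643.
\bibitem{Co} P. M. Cohn, \emph{On the structure of the $GL_2$ of a ring}, Publ. Math. IH\'ES \textbf{30} (1966), 5--53.
\bibitem{DV} R. K. Dennis and L. N. Vaserstein, \emph{On a question of M. Newman on the number of commutators}, J. Algebra \textbf{118} (1988), 150--161.
\bibitem{DM} J. Descusse and C. H. Moog, \emph{Decoupling with dynamic compensation for strong invertible affine non-linear systems}, Internat. J. Control \textbf{42} (1985), 1387--1398.
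\bibitem{DGM} M. D. Di Benedetto, J. W. Grizzle and C. H. Moog, \emph{Rank invariants of nonlinear systems}, SIAM J. Control Optim. \textbf{27} (1989), 658--672.
\bibitem{FLMR} M. Fliess, J. L\'evine, Ph. Martin and P. Rouchon, \emph{A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems}, IEEE Trans. Automat. Control \textbf{44} (1999), 922--937.
\bibitem{Gr} H. Grauert, \emph{On Levi's problem and the imbedding of real-analytic manifolds}, Ann. of Math. \textbf{68} (1958), 460--472.
\bibitem{GKS} C. Gst\"ottner, B. Kolar and M. Sch\"oberl, \emph{On the linearization of flat two-input systems by prolongations and applications to control design}, arXiv:1910.07215.
\bibitem{Ha} M. Hal\'as, \emph{An algebraic framework generalizing the concept of transfer functions to nonlinear systems}, Automatica \textbf{44} (2008), 1181--1190.
\bibitem{HGS} G. Hartl, C. Gst\"ottner and M. Sch\"oberl, \emph{On the linearization of flat multi-input systems via prolongations}, arXiv:2602.17562.
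\bibitem{HH} M. L. J. Hautus and M. Heymann, \emph{Linear feedback: an algebraic approach}, SIAM J. Control Optim. \textbf{16} (1978), 83--105.
\bibitem{KLO} Y. J. Kaminski, J. L\'evine and F. Ollivier, \emph{Intrinsic and apparent singularities in flat differential systems}, arXiv:1701.00670.
\bibitem{L} J. L\'evine, \emph{Differential flatness by pure prolongation: necessary and sufficient conditions}, arXiv:2303.17761.
\bibitem{Ma} Ph. Martin, \emph{Contribution \`a l'\'etude des syst\`emes diff\'erentiellement plats}, Ph.D. thesis, \'Ecole des Mines de Paris, 1992.
\bibitem{Mi} J. Milnor, \emph{Introduction to Algebraic $K$-Theory}, Princeton University Press, 1971.
\bibitem{NRL} F. Nicolau, W. Respondek and S. Li, \emph{Dynamic feedback linearization of two-input control systems via successive one-fold prolongations}, arXiv:2505.06677.
\bibitem{Pr} J. D. Pryce, \emph{A simple structural analysis method for DAEs}, BIT \textbf{41} (2001), 364--394.
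\bibitem{Ro} P. Rouchon, \emph{Necessary condition and genericity of dynamic feedback linearization}, J. Math. Systems Estim. Control \textbf{4} (1994).
\bibitem{Se} J.-P. Serre, \emph{Trees}, Springer, 1980.
\bibitem{Sl} W. M. Sluis, \emph{A necessary condition for dynamic feedback linearization}, Systems Control Lett. \textbf{21} (1993), 277--283.
\bibitem{Su} A. A. Suslin, \emph{On the structure of the special linear group over polynomial rings}, Math. USSR Izv. \textbf{11} (1977), 221--238.
\end{thebibliography}

\appendix
\section{Finite Projective Resolutions}

We use the following classical facts on a real analytic manifold of dimension $\nu$. Its sheaf $\mathcal A$ of analytic functions is coherent (Oka). Its stalks are regular local rings, over which every finitely generated module has a free resolution of length at most $\nu$. Every coherent sheaf is generated by its global sections (theorem A), and taking global sections is exact on coherent sheaves (theorem B); see \cite{Ca,Gr}. Finally, pull-back by a submersion is exact, since a ring of convergent power series is flat over the subring of series in some of its variables.

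\begin{lem}\label{res:lem}
In the analytic case, if $V'\subset V$ are finitely generated submodules of $R^k$, then $V/V'$ has a finite resolution by finitely generated projective $R$-modules.
\end{lem}

\begin{proof}
Choose generators of $V'$ and complete them to generators of $V$. All their entries lie in some $R_\rho$. Near $\cC_\rho$, they generate coherent sheaves $\mathcal V'\subset\mathcal V\subset\mathcal A^k$.

By theorem A and compactness, every coherent sheaf is, near $\cC_\rho$, a quotient of a free sheaf of finite rank, and the kernel is again coherent. Starting from $\mathcal V/\mathcal V'$ and repeating this $\nu$ times, where $\nu$ is the dimension of the jet space of order $\rho$, we reach a locally free kernel. By theorems A and B, this kernel is, near $\cC_\rho$, a direct summand of a free sheaf of finite rank. So $\mathcal V/\mathcal V'$ has a finite resolution by such direct summands.

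Consider the functor that pulls a coherent sheaf back to the jet space of order $\rho'\geq\rho$, takes its germs of sections along $\cC_{\rho'}$, and passes to the direct limit in $\rho'$. It is exact and sends $\mathcal A$ to $R$. It therefore sends $\mathcal V/\mathcal V'$ to $V/V'$, and the above resolution to one by finitely generated projective $R$-modules.
\end{proof}

\end{document}
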